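# A Weyl Law for Low-Rank Representations of Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-factorized neural fields such as FUTON store a signal as a sum of $R$ separable terms. How their error on a three-dimensional shape falls with $R$ has been unknown: matricizations certify a squared error of order at most $R^{-1}$, while known constructions reach $R^{-1/2}$. We show that rank $R$ attains $O(R^{-3/4})$ on every smooth shape. If the terms carry any fixed relative noise, this rate is optimal exactly when the Blaschke curvature of the boundary does not vanish identically. Orthogonal and greedy expansions cannot beat it even without noise. The rate follows from an exact asymptotic formula: for a generic shape, the trade-off between error and tensor nuclear norm is a universal constant times a power of one surface integral. In dimension $C\ge4$ the rate is $R^{-2/C}$, and for even $C$ it is optimal with no restriction on the model.

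## 1 Introduction

*Separated representations* [1] write a function as a sum of $R$ products of univariate functions. They underlie neural fields such as FUTON, by Ashtari, Behmandpoor, Deligiannis, and Pižurica [2], whose factors are cosine series with $K_c$ terms along axis $c$. One aim of [2] is to predict accuracy from size. With a linear head, its authors split the error into a truncation and a rank-$R$ misfit, and bracket the misfit by SVDs.

On occupancy volumes that bracket is wide, for two reasons: (1) the lower bound treats the volume as a *matrix*, so it certifies no misfit once $R$ exceeds the resolution; and (2) the general upper bound needs rank $K^2$ at resolution $K$, and so ignores the *geometry* of the shape. The rank needed in this regime, and in higher dimensions, is left open in [2].

We show that the answer is governed by *web geometry*. The coordinate planes cut a surface in three families of curves. The Blaschke curvature of this web measures how far the surface is from an additive one, $Z(z)=X(x)+Y(y)$, whose Fourier modes $e^{i\tau(Z-X-Y)}$ are separable. Any surface transverse to the axes is additive up to a cubic error. Resolving it to thickness $1/\lambda$ should therefore take $\lambda^{2/3}$ patches with $\lambda^{2/3}$ modes each. We prove that this count is right, and find its exact constant for the nuclear norm.

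**Contributions.**

- **Exact asymptotics:** We compute the limiting trade-off between error and nuclear norm for generic shapes (Thm. 1).
- **Size–accuracy law:** With $P$ parameters, FUTON reaches squared error $O(P^{-3/7})$, against $P^{-1/3}$ for the unfactorized series. On curved shapes this is sharp at any fixed relative precision (Thm. 2).
- **Higher dimensions:** The generic rate is $R^{-2/C}$ for $C\ge4$, so dimension three is exceptional (Thm. 3).

**Notation.** Unmarked norms are $L^2$ norms, and $\hat g(\tau)=\int g(t)e^{-i\tau t}dt$. Constants in $\lesssim$ and $\asymp$ may depend on the signal and on fixed auxiliary data. For $C=3$, coordinates are $(x,y,z)$.

## 2 Related Work

**Separated Representations.** Beylkin and Mohlenkamp [1] measure the conditioning of a separated sum by the $\ell^2$ norm of its term sizes, which is the quantity we penalize. Bounds from smoothness alone [2, 3] give exponent $1/(C-1)$ for a signal with a jump, and we know of no better earlier bound for general shapes. We pass from nuclear norm to rank by Maurey's sampling argument [4]. For matrices, the link between dropout and the squared nuclear norm appears in [5].

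**Approximation of Edges.** Curvelets and shearlets approximate piecewise smooth functions at nearly optimal rates [6, 7]. Their atoms are not separable, so these rates do not transfer to rank.

**Webs and Oscillatory Integrals.** Web curvature is classical [8], and Christ [9] showed that it forces trilinear smoothing. The exponent $1/6$ for a cubic phase, and the Cauchy–Schwarz argument behind it, are due to Li [10] and Xiao [11]. Pham [12] obtains closely related $L^2$ estimates for curved webs. Splitting the variables into two nondegenerate groups, as in App. F, is used in [12, 13]. We claim no novelty for these decay exponents. The new steps are a nuclear-norm bound that is uniform where the web degenerates, and matching constants on a whole closed surface. The latter adapts Gérard's profile decomposition [14] and a regrouping from incidence geometry [15].

## 3 Preliminaries

### 3.1 Rank, Noise, and the Nuclear Norm

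Throughout, the signal on $[0,1]^C$ is
$$s=s_0+s_1\mathbf 1_\Omega .$$
Here $s_0,s_1$ are real and $C^\infty$, and $\Omega$ is open, with closure in $(0,1)^C$ and $C^\infty$ boundary $\Gamma$. The *jump* is $J=s_1|_\Gamma$.

A *term* is a product $T=\prod_c f_c(x_c)$ of real $L^2$ functions. For $\sigma\ge0$, let
$$E_\sigma(R)=\inf_{T_1,\dots,T_R}\Big\|s-\sum_rT_r\Big\|^2+\sigma^2\sum_r\|T_r\|^2 .$$
Thus $E_0$ is the best rank-$R$ error. For $\sigma>0$, the objective is the expected error when the terms suffer uncorrelated, centered relative errors of variance $\sigma^2$, as under dropout or a random model of rounding.

The *nuclear norm* $\|g\|_*$ is the infimum of $\sum\|T_r\|$ over series $g=\sum T_r$. Its dual norm $\|W\|_\vee$ is the supremum of $\langle W,T\rangle$ over unit terms. Let
$$F(\varepsilon)=\inf_g\ \|s-g\|^2+\varepsilon\|g\|_*^2 .$$

**Lemma 1 (Sampling).** $F(\sigma^2/R)\le E_\sigma(R)\le F\big((1+\sigma^2)/R\big)$.

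*Proof.* The first inequality is Cauchy–Schwarz. For the second, let $g=\sum T_j$ and $\Lambda=\sum\|T_j\|$. Draw $R$ terms independently with probabilities $\|T_j\|/\Lambda$, and rescale each to norm $\Lambda/R$. Their sum has mean $g$ and variance at most $\Lambda^2/R$, and the penalty is $\sigma^2\Lambda^2/R$. ∎

### 3.2 Web Curvature

Let $C=3$. After permuting axes, $\Gamma$ is locally a graph $z=\varphi(x,y)$. Write $\theta$ for a point of $\Gamma$, $d\theta=dx\,dy$, $p=\varphi_x$, $q=\varphi_y$, and
$$k=q^2(p\varphi_{xxy}-\varphi_{xx}\varphi_{xy})-p^2(q\varphi_{xyy}-\varphi_{xy}\varphi_{yy}).$$
Where $pq\ne0$, we have $k=p^2q^2\psi_{xy}$ with $\psi=\log|p/q|$, and $\psi_{xy}\,dx\wedge dy$ is the Blaschke curvature form. Define the **web area**
$$\mathcal A(s)=\int_\Gamma |J|^{8/7}\,|k|^{1/7}\,d\theta .$$
It does not depend on the graph directions (Lem. 2).

Call $\theta$ **curved** if no component of its normal vanishes and $k\neq0$. On the set $\Gamma^*$ of curved points, define
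$$\pi_c(\theta)=(x_c,\beta_c)\in\mathbb R^2,\qquad \beta_1=\psi_x,\quad\beta_2=-\psi_y,\quad\beta_3=-\varphi_{xy}/(pq).$$
Each $\pi_c$ has Jacobian $\pm\psi_{xy}$, so it is a local diffeomorphism.

A **resonance** consists of two different ordered pairs $(\theta_1,\theta_2)\ne(\theta_1',\theta_2')$ of curved points with
$$\pi_3\theta_1=\pi_3\theta_2,\quad\pi_3\theta_1'=\pi_3\theta_2',\quad\pi_1\theta_1=\pi_1\theta_1',\quad\pi_2\theta_2=\pi_2\theta_2'.$$
The surface is **nonresonant** if the points that occur in resonances form a set of zero area.

**Proposition 1 (Genericity; proof in App. D).** *The nonresonant embeddings of a closed surface contain a residual set in the $C^\infty$ topology.*

Finally, let $N$ be the best constant, over complex $f_c\in L^2(\mathbb R)$, in
$$\Big|\iint f_1(u)f_2(v)f_3(u+v)\,e^{iu^2v}\,du\,dv\Big|\le N\|f_1\|\|f_2\|\|f_3\| .$$
The form is first defined on compactly supported functions. We have $0<N<2$ (App. A).

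## 4 Error Analysis

### 4.1 The Weyl Law

**Theorem 1 (Weyl Law; proof in Apps. A–C).** *Let $C=3$ and $\gamma=\frac12\,(7/\pi)^{7/4}(3/N^2)^{3/4}$.*

1. *Every shape.* $\ \limsup_{\varepsilon\to0}\varepsilon^{-3/4}F(\varepsilon)\le\gamma\,\mathcal A(s)^{7/4}$.
2. *Curved shapes. If $\mathcal A(s)>0$, then $F(\varepsilon)\asymp\varepsilon^{3/4}$ as $\varepsilon\to0$.*
3. *Generic shapes. If $\Gamma$ is nonresonant, then*
$$\lim_{\varepsilon\to0}\ \varepsilon^{-3/4}F(\varepsilon)=\gamma\Big(\int_\Gamma|J|^{8/7}|k|^{1/7}d\theta\Big)^{7/4}.$$

Item (3) needs a hypothesis, because distant parts of a shape can share factors. Adding a disjoint translate of $\mathbf 1_\Omega$ along one axis, over a disjoint interval of that axis, doubles $F$ but multiplies $\mathcal A^{7/4}$ by $2^{7/4}$.

### 4.2 Rank and Size

**Theorem 2 (Size–Accuracy Law; proof in App. E).** *Let $C=3$ and $\mathcal A=\mathcal A(s)$. In (2)–(4), assume $\mathcal A>0$.*

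1. *Upper bound. For every $\sigma\ge0$,*
$$E_\sigma(R)\le(1+\sigma^2)^{3/4}\big(\gamma\mathcal A^{7/4}+o(1)\big)R^{-3/4}.$$
2. *Fixed precision. For every $\sigma>0$, $E_\sigma(R)\asymp R^{-3/4}$. If $\Gamma$ is nonresonant, then*
$$E_\sigma(R)\ge\sigma^{3/2}\big(\gamma\mathcal A^{7/4}-o(1)\big)R^{-3/4}.$$
3. *Exact arithmetic. Let $T_1,T_2,\dots$ be terms, and let $e_R=\|s-\sum_{r\le R}T_r\|^2$. If $\sum_{r>R}\|T_r\|^2\le Be_R$ for some $B$ and all $R$, then $\limsup R^{3/4}e_R>0$.*
4. *Parameters. The least objective of a linear-head cosine FUTON with at most $P$ parameters is $O(P^{-3/7})$. For $\sigma>0$ it is $\asymp P^{-3/7}$.*

Item (3) applies with $B=1$ to every orthogonal expansion, including each nested-SVD expansion of [2]. It also applies with $B=1$ to repeated subtraction of a best rank-one approximation.

**Example (Rotating an ellipsoid).** An axis-aligned ellipsoid is a step function of an additive quadratic with bounded distribution density. The Fourier series of the step gives $E_0(R)=O(1/R)$. Now take $x^2+xy+y^2+z^2<r^2$, centered in the cube, which is such an ellipsoid turned by $45^\circ$. Here $\psi_{xy}=2(x+2y)^{-2}-2(2x+y)^{-2}$, so $\mathcal A>0$ and items (2)–(4) apply.

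Dropping both the noise in (2) and the condition in (3) would settle a long-standing problem in algebraic complexity.

**Proposition 2 (Unrestricted lower bounds).** *Let $s=\mathbf 1_\Omega$, and let $R_n$ be the border rank of its $n\times n\times n$ array of values at voxel centers. If $R\,E_0(R)\to\infty$, then $R_n/n\to\infty$.*

*Proof.* Voxelization has squared error $O(1/n)$, so $E_0(R_n)\lesssim1/n$. Hence $R_n\to\infty$ and $R_n/n\gtrsim R_nE_0(R_n)\to\infty$. ∎

For the ellipsoid these arrays are explicit. The record border rank for explicit tensors is $3n-o(n)$ [16].

### 4.3 Higher Dimensions

**Theorem 3 (Higher Dimensions; proof in App. F).** *Let $C\ge4$. Then $E_\sigma(R)=O(R^{-2/C})$ for every $\sigma\ge0$. Moreover, there is a nonzero polynomial in the first and second derivatives of a local graph of $\Gamma$ with the following property. If it and $J$ are both nonzero at some point, then*
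$$E_\sigma(R)\asymp R^{-2/C}$$
*for every $\sigma>0$, and also for $\sigma=0$ when $C$ is even.*

## 5 Conclusion

The cost of a stable separated representation of a smooth volume is set by the web curvature of its boundary. That curvature decides whether the rate is $R^{-3/4}$, and for generic shapes its integral gives the exact nuclear-norm constant. From dimension four on, second derivatives already obstruct additivity, and the rate is $R^{-2/C}$.

**Limitations.** For odd $C$, we do not prove a matching lower bound on $E_0$ over arbitrarily ill-conditioned sums (see Prop. 2). The exact constant is for $F$. For $E_\sigma$, the two constants differ by a factor $(1+\sigma^{-2})^{3/4}$. The results are asymptotic, concern the linear head, and describe the best models rather than the outcome of training.

---

# Supplementary Material

App. A collects tools and reduces Thm. 1 to two bounds, which Apps. B and C prove. Apps. D–F prove Prop. 1 and Thms. 2 and 3.

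## A Tools

### A.1 Normal Form

**Lemma 2 (Normal Form).** *Let $pq\ne0$ at $\theta=(x_0,y_0,z_0)$. There are functions $X(x),Y(y),Z(z)$, smooth in $\theta$ and vanishing there, with first derivatives $p,q,1$ and second derivatives $p\beta_1,q\beta_2,\beta_3$, such that $\Psi_\theta=Z-X-Y$ satisfies*
$$\Psi_\theta(x,y,\varphi(x,y))=\kappa\,(x-x_0)^2(y-y_0)+O(4),\qquad k=2\kappa pq^2. \tag{1}$$
*Here $O(j)$ means vanishing to order $j$ at $\theta$. The measure $|k|^{1/7}d\theta$ is independent of the graph direction.*

*Proof.* Move $\theta$ to the origin, and let $X_0=\varphi(x,0)$ and $Y_0=\varphi(0,y)$. Then
$$\varphi=X_0+Y_0+X_0Y_0(a+bX_0+cY_0)+O(4).$$
Put $Z(z)=z-az^2/2+ez^3$, $X=Z(X_0)$ and $Y=Z(Y_0)$. The $X_0Y_0$ term of $\Psi_\theta$ cancels. The parameter $e$ contributes $3eX_0Y_0(X_0+Y_0)$, so it can be chosen to cancel $X_0Y_0^2$. This gives the expansion in (1).

Differentiating it gives $Z''(0)pq+\varphi_{xy}=0$ and
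$$\psi=\log|X'|-\log|Y'|+2\kappa xy/p-\kappa x^2/q+O(3).$$
The formulas for the second derivatives and for $k$ follow.

Modulo $Z^3$, $Y^3$ and $(Z-Y)^3$, we have $(Z-Y)^2Y\equiv-Z^2Y$. Solving for $x$ therefore gives a normal form with data $(1/p,\,-q/p,\,\kappa/p^3)$. So $|k|$ is multiplied by $|p|^{-7}$, while $d\theta$ is multiplied by $|p|$. ∎

We modify $Z$ away from $z_0$ so that $\frac12\le Z'\le2$ on $\mathbb R$, with $Z''$ bounded.

Call $\theta$ *flat* if $p$ or $q$ vanishes there to infinite order. At a flat point $k=0$, and (1) holds with $\kappa=0$ and $\Psi_\theta=z-\varphi(x,y_0)-\varphi(x_0,y)+z_0$. A smooth function vanishes to infinite order at the density points of its zero set. Hence almost every point with $pq=0$ is flat, and only $\Gamma^*$ contributes to $\mathcal A$.

### A.2 The Model Form

Following [10], square the form defining $N$ and apply Cauchy–Schwarz to remove $f_3$. This leaves an integral over a shift $d$ of bilinear forms in $f_1(u+d)\overline{f_1(u)}$ and $f_2(v-d)\overline{f_2(v)}$. Their kernel is $e^{2iduv}$, up to unimodular functions of $u$ and of $v$. For unit $f_c$, the range $|d|\le1$ contributes at most $2$. By Plancherel, the rest contributes at most $\sqrt\pi$. So $N<2$.

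By scaling, the form
$$\iint f_1(u)f_2(v)f_3(pu+qv)\,e^{i\tau\kappa u^2v}\,du\,dv \tag{2}$$
has norm $N|\tau\kappa pq^2|^{-1/6}=\sqrt2/m$, where
$$m(\theta,\tau)=2^{1/3}N^{-1}|k\tau|^{1/6}.$$
For $\kappa=0$ the norm is infinite, as dilating the $f_c$ shows.

For complex unit factors, expanding into four real terms and using Cauchy–Schwarz gives
$$\|\operatorname{Re}(f_1\otimes f_2\otimes f_3)\|_*\le\|\operatorname{Re}f_1\|+\|\operatorname{Im}f_1\|\le\sqrt2. \tag{3}$$
So we may use complex terms when constants do not matter. An integral of terms has nuclear norm at most the integral of their norms.

### A.3 An Operator Bound

Hörmander's theorem [17, Ch. IX] concerns kernels $Ae^{i\nu\Phi}$ on $\mathbb R^n\times\mathbb R^n$ with $A\in C_c^\infty$ and $\Phi$ smooth and real. If the mixed Hessian of $\Phi$ is invertible on $\operatorname{supp}A$, the operator norm is $O(\nu^{-n/2})$, uniformly over compact families. We use the following standard consequence.

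**Lemma 3.** *Let the $t$-Fourier transform of $\omega(\xi,\eta,t)$ lie in $C_c^\infty(\mathbb R^{2n}\times(\mathbb R\setminus0))$. Suppose that the bordered determinant*
$$\det\begin{pmatrix}\Phi&\nabla_\eta\Phi\\ \nabla_\xi\Phi&\Phi_{\xi\eta}\end{pmatrix}$$
*is nonzero wherever $\Phi=0$ on the support. Then the kernel $\omega(\xi,\eta,\nu\Phi(\xi,\eta))$ has operator norm $O(\nu^{-(n+1)/2})$, uniformly over compact families.*

*Proof.* Away from $\{\Phi=0\}$ the kernel is $O(\nu^{-\infty})$. Near that set, take $\chi\in C_c^\infty(1,2)$ of integral one, and write the kernel as
$$\frac1{2\pi}\iint\hat\omega(\xi,\eta,\tau\tau')\,\tau'\chi(\tau')\,e^{i\nu\tau\tau'\Phi}\,d\tau\,d\tau'.$$
The mixed Hessian of $\tau\tau'\Phi$ in $(\tau,\xi)$ and $(\tau',\eta)$ has determinant $(\tau\tau')^n$ times the bordered one. Apply Hörmander's theorem in dimension $n+1$. ∎

### A.4 Reduction of Thm. 1

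Let $G(\mu)=\inf_g\|s-g\|^2+2\mu\|g\|_*$. Then
$$F(\varepsilon)=\sup_{\mu\ge0}\big(G(\mu)-\mu^2/\varepsilon\big). \tag{4}$$
Indeed, "$\ge$" follows from $\varepsilon\Lambda^2\ge2\mu\Lambda-\mu^2/\varepsilon$. For equality, note that $e(\Lambda)=\inf_{\|g\|_*\le\Lambda}\|s-g\|^2$ is convex and continuous. A minimizer $\Lambda_0$ of $e(\Lambda)+\varepsilon\Lambda^2$ therefore also minimizes $e(\Lambda)+2\mu\Lambda$ for $\mu=\varepsilon\Lambda_0$.

Put
$$\mathcal G(\lambda)=\lambda G(\lambda^{-7/6})=\inf_g\ \lambda\|s-g\|^2+2\lambda^{-1/6}\|g\|_*,$$
and define
$$\ell(\theta)=\frac1{2\pi}\int\min_b\Big[\Big(\frac{|J|}{|\tau|}-b\Big)^2+2m|b|\Big]d\tau=\frac1{2\pi}\int\max_{0\le a\le m}\Big[2a\frac{|J|}{|\tau|}-a^2\Big]d\tau. \tag{5}$$
If $Jk\neq0$, let $\tau_*>0$ solve $m=|J|/\tau_*$. Splitting the integral there gives $\ell=\frac1\pi(12-\frac34+1)J^2/\tau_*$. Otherwise $\ell=0$. Hence
$$L:=\int_\Gamma\ell\,d\theta=\frac{49}{4\pi}\,2^{2/7}N^{-6/7}\mathcal A,\qquad \sup_\mu\Big(L\mu^{6/7}-\frac{\mu^2}\varepsilon\Big)=\gamma\mathcal A^{7/4}\varepsilon^{3/4}.$$
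Since $G\le\|s\|^2$, only small $\mu$ matter in (4) as $\varepsilon\to0$. It therefore suffices to prove, as $\lambda\to\infty$, that:

- $\limsup\mathcal G\le L$ always;
- $\liminf\mathcal G>0$ if $\mathcal A>0$;
- $\liminf\mathcal G\ge L$ if $\Gamma$ is nonresonant.

## B Proof of Thm. 1: Upper Bound

### B.1 A Uniform Estimate

The normal form degenerates as $pq\to0$. The next lemma is uniform in $p$ and $q$.

**Lemma 4 (Quadratic Slab).** *Fix $\chi\in C_c^\infty(\mathbb R)$. For $|p|,|q|\le2$, $M\ge1$ and $\alpha\in\mathbb R$, the function*
$$\mathbf 1_{[0,1]^2}(u,v)\,e^{i\alpha Muv}\,\chi\big(M(\zeta-pu-qv)\big)$$
*of $(u,v,\zeta)$ has nuclear norm $\lesssim(1+|\alpha|)^2$.*

*Proof.* Choose $a\in[|q|,2]$ and $b\in[|p|,2]$ with $ab=\max(|pq|,1/M)$. Cut the square into $O(1/ab)$ rectangles of size at most $a\times b$. Translate each to the origin along the plane $\zeta=pu+qv$, which changes the phase by additive terms only.

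Each piece is now supported in a box with $|\zeta|\lesssim ab$, whose volume is $\lesssim(ab)^2$. So it suffices to write the piece, on that box, as an integral of unimodular separable functions with total mass $\lesssim(1+|\alpha|)^2$. Put $t=M(\zeta-pu-qv)$, and note that $e^{i\tau t}$ is separable.

If $ab=1/M$, apply Fourier inversion to $\chi(t)$ and to a smooth cutoff of $e^{i\alpha(u/a)(v/b)}$.

If $ab=|pq|$, use $2pq\,uv=(\zeta-t/M)^2-p^2u^2-q^2v^2$. Up to a unimodular separable factor, the piece equals
$$\chi(t)\exp\Big(-i\alpha t\frac{\zeta}{pq}+\frac{i\alpha t^2}{2Mpq}\Big).$$
Both $\zeta/(pq)$ and $1/(Mpq)$ are bounded. Cut off smoothly and apply Fourier inversion in $(\zeta/(pq),t)$.

In both cases the mass is controlled by an $H^2(\mathbb R^2)$ norm, which is $\lesssim(1+|\alpha|)^2$. ∎

Write $\Omega=\{\rho>0\}$, with $\rho$ smooth, $\Gamma=\{\rho=0\}$, and $\nabla\rho\ne0$ on $\Gamma$. Let $\Theta$ be the distribution function of a smooth even probability density, supported in $[-1,1]$, whose Fourier transform is nonnegative. Put $s_{[\nu]}=s_0+s_1\Theta(\nu\rho)$.

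**Lemma 5.** *For $\nu\ge1$, $\ \|s_{[\nu]}\|_*\lesssim\nu^{1/6}$.*

*Proof.* For bounded $\nu$, expand the smooth function $s_{[\nu]}$ in a Fourier series. By dyadic summation, it remains to bound $s_{[\nu]}-s_{[\nu/2]}$ for large $\nu$. A partition of unity splits this difference into finitely many functions $H(x,y,\nu(z-\varphi))$, after permuting axes. Here $|\nabla\varphi|\le2$, and $H$ is bounded in $C_c^\infty$ uniformly in $\nu$.

Cut the $(x,y)$-domain into $O(h^{-2})$ squares of side $h=\nu^{-1/3}$. On each square, rescale all three coordinates by $h$ to $(u,v,\zeta)$, and let $\varphi_2$ be the quadratic Taylor polynomial of $\varphi$. Then $\nu(\varphi-\varphi_2)$ is bounded in $C^\infty$ as a function of $(u,v)$. So the piece equals
$$\mathbf 1_{[0,1]^2}(u,v)\;\tilde H\big(u,v,\nu(z-\varphi_2)\big)\;\chi\big(h^{-1}(\zeta-pu-qv)\big),$$
where $\tilde H$ is bounded in $C_c^\infty$ and $\chi$ is a fixed cutoff equal to one on the support.

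Apply Fourier inversion to $\tilde H$. Since $\nu h^2=h^{-1}$, each exponential is a separable factor times $e^{-i\tau\varphi_{xy}uv/h}$. Lem. 4 with $M=1/h$ bounds the rescaled nuclear norm by $O(1)$. The total is $\lesssim h^{-2}h^{3/2}=\nu^{1/6}$. ∎

### B.2 The Sharp Constant

Let $h=\lambda^{-1/3}$, fix $\delta>0$, and put $r=s-s_{[\delta\lambda]}$. By Lem. 5, including $s_{[\delta\lambda]}$ in $g$ costs $O(\delta^{1/6})$ in $\mathcal G$. It remains to approximate $r$.

In a chart, $r(x,y,\varphi+t/\lambda)$ converges boundedly, with bounded $t$-support, to
$$r_\theta(t)=J\cdot(\mathbf 1_{(0,\infty)}-\Theta)(\delta\rho_zt).$$
The choice of $\Theta$ gives $|\hat r_\theta(\tau)|\le|J|/|\tau|$. Also $\lambda\|r\|^2\to\int_\Gamma\|r_\theta\|^2d\theta$.

**Local choices.** Fix $\eta>0$. Up to a null set, $\Gamma$ consists of two classes: points with $pq\ne0$, and flat points. Take $\theta_*$ in either class. By (5), soft thresholding of $\hat r_{\theta_*}$ followed by smoothing gives a real function $Q(t)$ with $\hat Q\in C_c^\infty(\mathbb R\setminus0)$ and
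$$\|r_{\theta_*}-Q\|^2+\frac1\pi\int m(\theta_*,\tau)|\hat Q|\,d\tau<\ell(\theta_*)+\eta.$$

Choose unit functions $f_{c,\tau}\in C_c^\infty$, smooth in $\tau\ne0$, as follows. If $\kappa\ne0$ at $\theta_*$, dilate and conjugate one nearly extremal triple for (2). If $\kappa=0$, take a fixed triple on which (2) is large. Let $n(\theta,\tau)$ be the value of (2) at $\theta$ on these functions. By continuity, a good enough choice gives
$$\|r_\theta-Q\|^2+\frac1\pi\int\frac{\sqrt2\,|\hat Q|}{|n(\theta,\tau)|}\,d\tau<\ell(\theta)+\eta \tag{6}$$
for all $\theta$ in a neighborhood of $\theta_*$ within its class.

**Superposition.** For a compact subset $S$ of that neighborhood, define
$$g_S=\operatorname{Re}\int_S\int\frac{\hat Q(\tau)}{2\pi h^2\,n(\theta,\tau)}\,f_{1,\tau}\Big(\frac{x-x_0}h\Big)f_{2,\tau}\Big(\frac{y-y_0}h\Big)f_{3,\tau}\Big(\frac{z-z_0}h\Big)e^{i\lambda\tau\Psi_\theta}\,d\tau\,d\theta .$$
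The integrand is separable. So (3) gives
$$2\lambda^{-1/6}\|g_S\|_*\le\frac1\pi\int_S\int\frac{\sqrt2\,|\hat Q|}{|n|}\,d\tau\,d\theta .$$

Evaluate $g_S$ at $z=\varphi(x,y)+t/\lambda$, and substitute $(x_0,y_0)=(x,y)-h(u,v)$. By (1),
$$\lambda\Psi_\theta\to t+\kappa u^2v,\qquad (z-z_0)/h\to pu+qv.$$
At a density point of $S$, the $(u,v)$-integral thus cancels $n$ in the limit, and $g_S\to Q(t)$. Off $S$, $g_S\to0$.

On the support of the integrand, $\lambda\Psi_\theta=t(1+O(h))+O(1)$. One integration by parts in $\tau$ gives $|g_S|\lesssim(1+|t|)^{-1}$. Dominated convergence and (6) now yield
$$\limsup\Big(\lambda\|r-g_S\|^2-\lambda\|r\|^2+2\lambda^{-1/6}\|g_S\|_*\Big)\le\int_S\big(\ell+\eta-\|r_\theta\|^2\big)d\theta .$$

Choose finitely many disjoint such sets $S$, in charts with $|\nabla\varphi|\le2$, that cover all but area $\eta$ of $\Gamma$. For large $\lambda$ the $g_S$ have disjoint supports, so these estimates add. Letting $\eta\to0$ and then $\delta\to0$ gives $\limsup\mathcal G\le L$. ∎

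## C Proof of Thm. 1: Lower Bound

Let $S\subset\Gamma^*$ be compact. Let $w(\theta,t)$ be real, with $t$-Fourier transform $\hat w$ smooth and compactly supported in $S\times(\mathbb R\setminus0)$. Define
$$W(x,y,z)=\sum_{\theta=(x,y,z_0)\in S}w\big(\theta,\lambda(z-z_0)\big),\qquad B(f_1,f_2,f_3)=\lambda^{7/6}\int W\,f_1\otimes f_2\otimes f_3 .$$

**Proposition 3 (Dual Certificate).** *If $S$ contains no resonance and $|\hat w|\le m$, then $\limsup\lambda^{7/6}\|W\|_\vee\le1$.*

We first deduce the lower bounds. Whenever $\lambda^{7/6}\|W\|_\vee\le1$, the inequality $\|s-g\|^2\ge2\langle s-g,W\rangle-\|W\|^2$ gives
$$\mathcal G(\lambda)\ge2\lambda\langle s,W\rangle-\lambda\|W\|^2 .$$
Take $\hat w=\pm i\operatorname{sgn}(\tau)\,a(\theta,\tau)$, where $a$ is even in $\tau$, supported where $J\ne0$, and $0\le a\le(1-\eta)m$. Substitute $z=\varphi+t/\lambda$. With the appropriate locally constant sign, the right side tends to
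$$\frac1{2\pi}\iint\Big(2a\frac{|J|}{|\tau|}-a^2\Big)d\tau\,d\theta .$$
By (5), $\liminf\mathcal G\ge\int_U\ell\,d\theta$ for every open $U\subset\Gamma^*$ that contains no resonance.

A small disc contains none, because $\pi_1$ and $\pi_2$ are injective on it. This proves Thm. 1(2).

For (3), take any compact $S_0\subset\Gamma^*$. By local injectivity of $\pi_1$ and $\pi_2$, a limit of resonances in $S_0$ is again a resonance. The points of these resonances thus form a closed null set. Remove it from the interior of $S_0$ to get $U$, and let $S_0$ exhaust $\Gamma^*$.

It remains to prove Prop. 3. We work along a sequence $\lambda\to\infty$, with $h=\lambda^{-1/3}$, and pass to subsequences freely. The functions $f_c$ depend on $\lambda$ and have norm at most one.

### C.1 Concentration in Space

**Lemma 6.** *Let $0<\delta\le1$. If $f_1$ or $f_2$ has norm at most $\delta$ on every interval of the grid $h\mathbb Z$, then $\limsup|B|\lesssim\delta^{1/3}$. In particular, $B$ is uniformly bounded.*

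*Proof.* By symmetry we treat $f_1$. By a partition of unity, assume that $w$ is supported on one sheet over a small square. Cauchy–Schwarz in $z$ gives
$$|B|^2\le\lambda^{4/3}\int\omega\big(\theta,\theta',\lambda(\varphi(x,y)-\varphi(x',y'))\big)\,f_1(x)\overline{f_1(x')}\,f_2(y)\overline{f_2(y')},$$
where $\omega(\theta,\theta',t)=\int w(\theta,t')w(\theta',t'+t)\,dt'$. Split the integral smoothly into the region $|x-x'|\lesssim a_0=h\delta^{2/3}$ and dyadic regions $|x-x'|\asymp a\ge a_0$.

Since $q\ne0$, Schur's test in $(y,y')$ and then in $(x,x')$ bounds the first region by $\lambda^{4/3}\lambda^{-1}a_0=\delta^{2/3}$, up to a constant.

On a dyadic region, put $x'=x+au$ and $y'=y-av$, so that $|u|\asymp1$. Large $|v|$ contributes $O(\lambda^{-\infty})$, so we cut off to bounded $v$. The last argument of $\omega$ is $\lambda a\Phi_a$, where
$$\Phi_a(x,u;y,v)=\frac{\varphi(x,y)-\varphi(x+au,y-av)}a$$
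is smooth down to $a=0$, with $\Phi_0=vq-up$. On $\{\Phi_0=0\}$ the bordered determinant is $\pm uk/q\ne0$. Since the square is small, Lem. 3 applies uniformly in $a$.

As an operator between $(x,x')$ and $(y,y')$, this region therefore has norm $\lesssim\lambda^{4/3}a(\lambda a)^{-3/2}=(h/a)^{1/2}$. On the strip $|x-x'|\lesssim a$, the function $f_1\otimes\bar f_1$ has norm $\lesssim\min\{1,\delta(1+a/h)^{1/2}\}$. The products of these bounds sum over dyadic $a\ge a_0$ to $O(\delta^{2/3})$. ∎

### C.2 Concentration on Wave Packets

A *frame* is a convergent sequence of real triples $(a,\xi,b)$, indexed by $\lambda$, with $\lim\xi\ne0$. Its *label* is $\lim(a,b)$. It defines unitary operators
$$\mathcal UF(x)=h^{-1/2}F\Big(\frac{x-a}h\Big)\exp\Big(i\lambda\xi\big[(x-a)+\tfrac b2(x-a)^2\big]\Big).$$
For a sequence $f$, let $[f]$ be the supremum of the norms of the weak limits of $\mathcal U^{-1}f$, over all subsequences and frames.

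**Lemma 7.** *For $c=1,2,3$ and $0<\delta\le1$, $\ \limsup|B|\lesssim\delta^{1/3}+\delta^{-4}[f_c]$.*

*Proof.* Localize $w$ as before. Writing the sheet as a graph in another direction produces a function of the same form as $W$, up to $L^2$ error $O(\lambda^{-3/2})$. This error is negligible in $B$, so we may take $c=1$.

Remove from $f_1$ and $f_2$ the grid intervals on which they have norm at most $\delta$. By Lem. 6 this costs $O(\delta^{1/3})$. At most $\delta^{-4}$ squares of side $h$ remain. We show that each contributes $O([f_1])$ in the limit.

Fix $\theta$ over such a square, restrict $f_1,f_2$ to its sides, and put $(x,y)=(x_0,y_0)+h(u,v)$ and $t=\lambda(z-\varphi)$. By (1),
$$W=w\big(\theta,\lambda\Psi_\theta-\kappa u^2v\big)+O\big(h(1+|t|)^{-2}\big).$$
The error contributes $O(h)$ to $B$, because $\iint|f_1(x)f_2(y)f_3(\varphi+t/\lambda)|\,dx\,dy\lesssim h^{1/2}$ over the square.

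Insert a smooth cutoff in $(u,v)$ and apply Fourier inversion. The main term becomes a superposition of $e^{i(\alpha u+\alpha'v+\lambda\tau\Psi_\theta)}$. Its weight decays rapidly in $(\alpha,\alpha')$ and is supported in a compact set of $\tau\ne0$.

By Plancherel, $\int f_2e^{i\alpha'v-i\lambda\tau Y}dy$ and $\int f_3e^{i\lambda\tau Z}dz$ have $L^2(d\tau)$ norms $O(\lambda^{-1/2})$. So the contribution is at most a constant times
$$\int(1+|\alpha|)^{-2}\,\sup_\tau\ h^{-1/2}\Big|\int f_1\,e^{i\alpha u-i\lambda\tau X}dx\Big|\,d\alpha .$$
The supremum is at most one. For fixed $\alpha$, it pairs $\mathcal U^{-1}f_1$, in the frame $(x_0,\tau p,\beta_1)$, with functions of $u$ that range over a precompact subset of the unit ball of $L^2$. Its limit superior is thus at most $[f_1]$. Fatou's lemma finishes the proof. ∎

**Equivalent frames.** For two frames, $\mathcal U^{-1}\mathcal U'$ is a translation followed by a quadratic modulation. Along a subsequence, one of two cases holds.

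- The translation and the nonconstant phase coefficients stay bounded. Then $\mathcal U^{-1}\mathcal U'$ converges strongly to a unitary operator, and we call the frames *equivalent*. Their parameters differ by $O(h)$.
- Otherwise $\mathcal U^{-1}\mathcal U'$ converges weakly to zero, and we call the frames *orthogonal*.

The second case uses van der Corput's lemma [17, Ch. VIII] in this form: if the nonconstant coefficients of a real quadratic polynomial $\phi$ tend to infinity in norm, then $\int e^{i\phi}A\to0$, uniformly for $A$ bounded in $C_c^\infty$.

Moving $a$ by $O(h)$ and re-expanding the same quadratic phase gives an equivalent frame. We call this *recentering*.

**Profiles.** Along a subsequence, there are pairwise orthogonal frames $\mathcal U^i$ and weak limits $F^i=\lim(\mathcal U^i)^{-1}f$ such that
$$f=\sum_{i\le I}\mathcal U^iF^i+r^I,\qquad\sum_i\|F^i\|^2\le1,\qquad\limsup\|r^I\|\le1,\qquad[r^I]\xrightarrow[I\to\infty]{}0. \tag{7}$$
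To see this, start from $r^0=f$. While $[r^I]>0$, choose a frame in which $r^I$ has a weak limit $F^{I+1}$ of norm at least $[r^I]/2$. This frame is orthogonal to the earlier ones, because $r^I$ is weakly null in those. Subtracting the new packet lowers the squared norm by $\|F^{I+1}\|^2+o(1)$. A diagonal subsequence gives (7).

For a label $\pi$, let $\alpha(\pi)^2$ be the sum of $\|F^i\|^2$ over the frames with that label. If $f$ is real, then
$$\|F^i\|\le\alpha(\pi)/\sqrt2\qquad\text{for every frame with label }\pi. \tag{8}$$
Indeed, reversing the sign of $\xi$ gives an orthogonal frame with the same label and weak limit $\overline{F^i}$. Since $[r^I]\to0$, that frame is equivalent to another one in the list.

### C.3 Interaction of Three Packets

**Lemma 8.** *Take frames $(a_c,\xi_c,b_c)$ and fixed $F_c\in L^2$, and suppose that $B(\mathcal U_1F_1,\mathcal U_2F_2,\mathcal U_3F_3)$ has a nonzero limit. Then $(a_1,a_2,a_3)$ is within $O(h)$ of some $\theta_\lambda\in S$. After recentering at any such $\theta_\lambda$, and with $\tau=\xi_3$,*
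$$\xi_1=-\tau p+O(h^2),\qquad\xi_2=-\tau q+O(h^2),\qquad b_c=\beta_c+O(h), \tag{9}$$
*where $p,q,\beta_c$ are evaluated at $\theta_\lambda$. If $|\hat w|\le m$, the limit has modulus at most $\sqrt2\prod\|F_c\|$.*

*Proof.* Since $B$ is bounded, it suffices to show for $F_c\in C_c^\infty$ that $B\to0$ along a subsequence when the conditions fail, and that the bound holds when they are satisfied. At distance at least $h$ from $S$, $W=O(\lambda^{-\infty})$. This gives the first claim.

Recenter, and use the variables $u,v,t$ of Lem. 7, with $\zeta=(z-z_0)/h$. Then
$$B=\iiint w\big(\theta_\lambda+h(u,v),t\big)F_1(u)F_2(v)F_3(\zeta)\,e^{i\vartheta}\,du\,dv\,dt+o(1).$$
Taylor expansion of $X,Y,Z$ gives
$$\vartheta=\lambda\tau\Psi_{\theta_\lambda}+A_1u+A_2v+D_1u^2+D_2v^2+D_3\zeta^2+e_1(u)+e_2(v)+e_3(\zeta).$$
Here the $e_c$ are real and locally bounded in $C^\infty$, and
$$A_1=\frac{\xi_1+\tau p}{h^2},\qquad D_1=\frac{\xi_1b_1+\tau p\beta_1}{2h},\qquad D_3=\frac{\tau(b_3-\beta_3)}{2h},$$
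with $A_2,D_2$ defined likewise. For fixed $t$, locally in $C^\infty$,
$$\zeta=pu+qv+O(h),\qquad\lambda\Psi_{\theta_\lambda}=t+\kappa u^2v+O(h).$$

So, up to a function bounded in $C^\infty$, the phase is $A_1u+A_2v+D_1u^2+D_2v^2+D_3(pu+qv)^2$. These five polynomials are linearly independent because $pq\ne0$. If a coefficient is unbounded, van der Corput's lemma and dominated convergence in $t$ give $B\to0$ along a subsequence. Boundedness of the coefficients is (9).

When they are bounded, everything converges along a subsequence. The limit is $\hat w(\theta,-\tau)$ times the form (2), evaluated on unimodular multiples of the $F_c$. Its modulus is at most $m\cdot(\sqrt2/m)\prod\|F_c\|$. ∎

### C.4 Proof of Prop. 3

Take real unit sequences $f_1,f_2,f_3$ and decompose each as in (7), with label masses $\alpha_c$. By a diagonal argument, $B$ converges on every triple of packets. Call a triple *active* if its limit is nonzero. By Lem. 7 the remainders are negligible as $I\to\infty$. So Lem. 8 gives
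$$\limsup|B|\le\sqrt2\sum_{\text{active}}\|F_1\|\|F_2\|\|F_3\| .$$
Each active triple has a limit point $\theta\in S$. By (9), its three labels are $\pi_c\theta$.

**One point.** Distinct active triples with the same $\theta$ share no frame. Suppose that two share the frame on axis $c$. Then $\pi_c\theta_\lambda-\pi_c\theta_\lambda'=O(h)$. Since $\pi_c$ is a local diffeomorphism, $\theta_\lambda-\theta_\lambda'=O(h)$.

Recenter both triples at $\theta_\lambda$. By (9), the shared $\xi_c$ determines all three $\xi$'s up to $O(h^2)$, and the $b$'s agree up to $O(h)$. So the frames are equivalent on every axis, and the triples coincide.

Apply (8) on the third axis and Cauchy–Schwarz on the other two. This gives
$$\limsup|B|\le\Sigma:=\sum_\theta\alpha_1(\pi_1\theta)\,\alpha_2(\pi_2\theta)\,\alpha_3(\pi_3\theta).$$

**Different points.** Cauchy–Schwarz in the third label, followed by $2ab\le a^2+b^2$ and symmetry, gives
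$$\Sigma^2\le\sum_{\pi_3\theta=\pi_3\theta'}\alpha_1(\pi_1\theta)\alpha_2(\pi_2\theta')\cdot\alpha_1(\pi_1\theta')\alpha_2(\pi_2\theta)\le\sum_{\pi_3\theta=\pi_3\theta'}\alpha_1(\pi_1\theta)^2\alpha_2(\pi_2\theta')^2 .$$
The absence of resonances says exactly that $(\theta,\theta')\mapsto(\pi_1\theta,\pi_2\theta')$ is injective on these pairs. Hence $\Sigma^2\le(\sum\alpha_1^2)(\sum\alpha_2^2)\le1$. ∎

## D Proof of Prop. 1

A *cycle* of length $n\in\{2,3,4\}$ consists of distinct curved points $\theta_i$ and axes $c_i$, indexed modulo $n$, with $c_i\ne c_{i+1}$ and $\pi_{c_i}\theta_i=\pi_{c_i}\theta_{i+1}$.

The vector $(\beta_1,\beta_2,\beta_3)$ is an invertible linear function of $(\varphi_{xx},\varphi_{yy},\varphi_{xy})$. So for $c\ne c'$, the map $(\pi_c,\pi_{c'})$ is a submersion on the space of 2-jets with $pq\neq0$. The cycle equations therefore define a submanifold of codimension $2n$ in the space of $n$-tuples of 2-jets.

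The multijet transversality theorem [18, Ch. II] states that, for a residual set of maps, the jets at distinct points are transverse to a given submanifold. The space of $n$-tuples of points has dimension $2n$. So for a residual set of embeddings, cycles are isolated and hence countable.

Every resonance contains a cycle. If $\pi_3\theta_1=\pi_3\theta_1'$, then $\{\theta_1,\theta_1'\}$ or $\{\theta_2,\theta_2'\}$ is a cycle of length two. Otherwise no primed point equals an unprimed one, and deleting repetitions from $\theta_1,\theta_2,\theta_2',\theta_1'$ leaves a cycle. The fibers of each $\pi_c$ are countable, so only countably many points occur in resonances. ∎

## E Proof of Thm. 2

Items (1) and (2) follow from Thm. 1 and Lem. 1.

(3) Suppose that $e_R=o(R^{-3/4})$. By Cauchy–Schwarz,
$$\sum_{R<r\le2R}\|T_r\|\le(RBe_R)^{1/2}=o(R^{1/8}).$$
Dyadic summation gives $\|\sum_{r\le R}T_r\|_*=o(R^{1/8})$. Hence $F(1/R)=o(R^{-3/4})$, contradicting Thm. 1(2).

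(4) A FUTON has $R(K_1+K_2+K_3+1)$ parameters. Let $\Pi_K$ be the projection onto its cosine basis. It maps terms to terms without increasing their norms, and
$$\|s-\Pi_Kg\|^2\le\|s-\Pi_Ks\|^2+\|s-g\|^2 .$$
Translating the even periodic extension of $s$ by $d$ along an axis changes it by $O(|d|)$ in squared norm. Averaging over $|d|\le2/K_c$ and using Parseval gives $\|s-\Pi_Ks\|^2\lesssim\sum_c1/K_c$. Taking $R\asymp P^{4/7}$ and $K_c\asymp P^{3/7}$ proves the upper bound.

For the lower bound, take $W$ as in App. C, with $\langle s,W\rangle\asymp\|W\|^2\asymp1/\lambda$. Its frequencies in $z$ have size $\gtrsim\lambda$. Let $\lambda$ be a large multiple of $K_3$. Then $W$ is orthogonal on $\mathbb R$ to $\cos(j\pi z)$ for $j<K_3$, and its tails outside the cube are $O(\lambda^{-\infty})$. So $\langle s-\Pi_Ks,W\rangle\gtrsim1/\lambda$, which gives $\|s-\Pi_Ks\|^2\gtrsim1/K_3$.

Together with (2), an objective value $e$ requires $P\ge RK_3\gtrsim e^{-4/3}e^{-1}$. The same truncation bound holds on each axis, which also gives the rate $P^{-1/3}$ for the unfactorized series. ∎

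## F Proof of Thm. 3

**Upper bound.** Define $s_{[\nu]}$ as in App. B, so that $\|s-s_{[\nu]}\|^2\lesssim1/\nu$. Cover the support of $s_{[\nu]}-s_{[\nu/2]}$ by $O(h^{1-C})$ grid cubes of side $h=\nu^{-1/2}$.

On a cube with corner $x_0$, this difference equals $H((x-x_0)/h,\nu\rho_1(x))$, where $\rho_1$ is the linearization of $\rho$ and $H$ is bounded in $C_c^\infty$. Fourier inversion bounds its nuclear norm there by $O(h^{C/2})$. Summing over cubes and dyadic scales gives $\|s_{[\nu]}\|_*\lesssim\nu^{(C-2)/4}$. With $\nu=\varepsilon^{-2/C}$ we get $F(\varepsilon)\lesssim\varepsilon^{2/C}$, and Lem. 1 applies.

**Test function.** Near the given point, write $\Gamma$ as $x_C=\varphi(x')$. Put $W=\chi(x')\,w(\lambda(x_C-\varphi))$, with $\chi\ge0$ a bump of small support and $w$ real with $\hat w\in C_c^\infty(\mathbb R\setminus0)$. As in App. C, we can choose $w$ so that $\|W\|^2\lesssim1/\lambda$ and $2\langle s,W\rangle-\|W\|^2\gtrsim1/\lambda$.

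**Even $C=2n$.** Take as the polynomial the bordered determinant of $x_C-\varphi$ on its zero set, for the split into the first and last $n$ variables. It is nonzero for $\varphi=x_1+\sum_{i=2}^nx_ix_{n+i-1}$. By Lem. 3, the matricization of $W$ along this split has operator norm $\lesssim\lambda^{-(n+1)/2}$.

Let $\sigma_i$ be the singular values of the same matricization of $s$, and let $s^R$ be its truncated SVD. Then $\|s-s^R\|^2\le E_0(R)\lesssim R^{-1/n}$. Hence $\sigma_i\lesssim i^{-(n+1)/(2n)}$, and since $n\ge2$, $\sum_{i\le R}\sigma_i\lesssim R^{(n-1)/(2n)}$. Therefore
$$\lambda^{-1}\lesssim\langle s,W\rangle\lesssim\lambda^{-1/2}\|s-s^R\|+R^{(n-1)/(2n)}\lambda^{-(n+1)/2}.$$
Taking $\lambda$ to be a large multiple of $R^{1/n}$ absorbs the last term. This gives $E_\sigma(R)\ge E_0(R)\gtrsim R^{-2/C}$.

**Odd $C\ge5$.** Apply Cauchy–Schwarz in $x_C$, as in Lem. 6. For a unit term $T=\prod f_i$, this bounds $\langle W,T\rangle^2$ by
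$$\lambda^{-1}\int\chi(x')\chi(y')\,\omega\big(\lambda(\varphi(x')-\varphi(y'))\big)\prod_{i<C}f_i(x_i)f_i(y_i),\qquad\hat\omega=|\hat w|^2 .$$
Let $A=\{1,2,5,7,\dots\}$ and $A'=\{1,3,5,7,\dots\}$ be subsets of $\{1,\dots,C-1\}$, each of size $(C-1)/2$. Split the variables into $(x_A,y_{A'})$ and the rest. Take as the polynomial the bordered determinant of $\varphi(x')-\varphi(y')$ at $x'=y'$.

Let $H_A$ be the block of the Hessian of $\varphi$ with rows in $A$ and columns in $A^c$. When $H_A$ and $H_{A'}$ are invertible, the determinant is
$$\pm\det H_A\det H_{A'}\Big(\nabla_{A^c}\varphi^\top H_A^{-1}\nabla_A\varphi-\nabla_{A'^c}\varphi^\top H_{A'}^{-1}\nabla_{A'}\varphi\Big).$$
It equals $\pm1$ at the origin for
$$\varphi=\sum_ix_i+x_1x_3+x_1x_4+x_2x_3+x_5x_6+x_7x_8+\cdots,$$
so the polynomial is nonzero.

Lem. 3 with $n=C-1$ gives $\|W\|_\vee^2\lesssim\lambda^{-1-C/2}$. Taking $\mu=\|W\|_\vee$ in (4), we obtain
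$$F(\varepsilon)\ge c\lambda^{-1}-c'\varepsilon^{-1}\lambda^{-1-C/2}$$
with constants $c,c'>0$. Let $\lambda$ be a large multiple of $\varepsilon^{-2/C}$. Then $F(\varepsilon)\gtrsim\varepsilon^{2/C}$, and Lem. 1 completes the proof. ∎
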